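# The Optimal Run-Length of Sequential Joint Detection and Estimation for Nested and Touching Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, to first order, the least expected number of samples needed to choose among $M$ composite hypotheses and estimate the parameter when the hypotheses touch, cross or are nested. The data may be dependent. The model is assumed locally asymptotically normal, with an efficient estimator whose normalized errors have bounded moments. The priors are compactly supported, follow power laws along finitely many manifolds, and meet without tangency. The tolerated error probabilities tend to zero at a common rate, and the tolerated mean-squared errors are arbitrary. An explicit geometric exponent $\gamma$ governs the problem. If $\gamma>0$, detection at level $\bar\alpha$ takes of order $\bar\alpha^{-\gamma}$ samples. The exact constant of the joint problem is then obtained by integrating values of Brownian stopping problems over the parameter space, and we construct procedures that attain it. We also show that thresholding the posterior cost, previously claimed to be asymptotically optimal, fails to be so for two adjacent hypotheses.

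## 1. Introduction

The hypotheses of a detection problem can rarely be kept apart. A radar echo may be arbitrarily weak. A regression coefficient may be arbitrarily close to zero, and a channel gain may lie arbitrarily close to the threshold at which the channel is declared usable. In each case the user wants both a decision and an estimate, with prescribed accuracy and from as few samples as possible.

When the hypotheses are separated, error probabilities decay exponentially, so reliable detection is cheap compared with accurate estimation. Without a gap, this comparison can be reversed. A thin layer of parameters near the contact may produce very long runs, and an entire hypothesis may be hard to confirm because it lies inside another. A design must then decide how many samples to spend on each part of the parameter space. This paper solves that problem to first order.

### 1.1. State-of-the-Art

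Optimal sequential joint detection and estimation was studied by Yılmaz, Li and Wang [4]. Reinhard, Fauß and Zoubir [2] minimized the expected run-length under separate constraints on detection and estimation errors. Their solution needs dynamic programming on a sufficient statistic. In [1] they proposed a cheaper rule, based on Bickel and Yahav [5], which stops once the posterior cost is at most $n+1$. They claimed asymptotic optimality under assumptions that allow touching hypotheses, and they left dependent data open. A recent survey is [3].

For testing alone, the theory for separated hypotheses goes back to Schwarz [6] and Kiefer and Sacks [7]; see [8] for recent second-order results. The work closest to ours concerns one-sided tests without an indifference zone. Chernoff [9] and Bickel and Yahav [10] related such tests to Brownian stopping problems. Lai [11] obtained approximate Bayes tests under 0–1 loss in one-parameter exponential families, with a multivariate extension in [12]. The Brownian sign problem is analyzed in [13]. The detection term in (17) below is of this known type. We know of no general first-order law covering nested and crossing hypotheses together with estimation constraints.

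Three classical ideas enter our proofs: the replacement of hypotheses by cones [14], limits of sequential experiments [15, 16], and the use of a local Gaussian prior to bound estimation risk from below.

### 1.2. Contributions and Outline

Under the assumptions of Section 2.1, we obtain the following results.

First, we find the optimal run-length, including its constant, when the detection levels are of a common order $\bar\alpha\to0$. Suppose that the two heaviest priors give mass of order $r^j$ and $r^k$, $j\le k$, to the $r$-neighborhood of a contact set. If $j<2$, that contact has exponent $(2-j)/k$. When the largest exponent $\gamma$ is positive, detection takes of order $\bar\alpha^{-\gamma}$ samples.

Second, we construct asymptotically optimal procedures that use the data only through an efficient estimator. They need neither independence nor a sufficient statistic.

Third, we identify where the two tasks interact. Their first-order costs add, unless estimation is required under a hypothesis that is nested in another at a contact of maximal exponent.

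Finally, we give a counterexample to the optimality theorem of [1].

Section 2 formulates the problem and its Brownian limits. Section 3 solves the unconstrained problem and Section 4 the constrained one. Section 5 contains examples, and Section 6 concludes. Auxiliary lemmas are proved in the appendices.

## 2. Problem Formulation

The sequence $X_1,X_2,\dots$ has law $P_\theta$, where $\theta$ lies in an open set $\Omega\subset\mathbb R^D$. There are $M\ge2$ hypotheses. Hypothesis $\mathrm H_m$ has probability $p_m>0$, and under it $\theta$ has a prior $\pi_m$ with compact support $S_m\subset\Omega$. We put $\Pi_m=p_m\pi_m$. The quantity to be estimated under $\mathrm H_m$ is $\psi_m(\theta)$, where $\psi_m$ is a Lipschitz $C^1$ map on $\mathbb R^D$, for instance the identity.

### 2.1. Notations and Assumptions

We write $B(x,r)$ for a ball and $d(\cdot,\cdot)$ for Euclidean distance. The least number of balls of radius $r$ covering a set $A$ is $\mathcal N(A,r)$. A submanifold $F$ has dimension $d_F$, surface measure $dx$ and tangent spaces $T_x$. For a point, $dx$ is counting measure. The component of $h$ orthogonal to $T_x$ is $h^\perp$. Constants $C$ may change from line to line, and $0\cdot\infty=0$.

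The first two assumptions concern fixed sample sizes only.

**A1.** There are estimators $\tilde\theta_n=\tilde\theta_n(X_1,\dots,X_n)$ such that, for every $q>0$,
$$\sup_{n\ge1,\ \theta\in\Omega}E_\theta\|\sqrt n(\tilde\theta_n-\theta)\|^q<\infty .$$

**A2.** There is a continuous positive definite matrix function $I$ with the following property. Under each $P_x$, $\Delta_n=\sqrt n(\tilde\theta_n-x)$ converges in law to the centered normal distribution with covariance $I(x)^{-1}$. Moreover, whenever $h_n\to h$, the likelihood ratio of the first $n$ observations satisfies
$$\log\frac{dP^n_{x+h_n/\sqrt n}}{dP^n_x}=h^\top I(x)\Delta_n-\tfrac12h^\top I(x)h+o_{P_x}(1).$$

These conditions hold for the sample mean in Gaussian noise and the sample median in Laplace noise. They also hold for the transition frequencies of a finite Markov chain whose transition probabilities are bounded away from zero. General sufficient conditions are given in [17, Chapter III].

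The remaining assumptions concern the priors.

**A3.** The set $\bigcup_mS_m$ is a finite disjoint union of embedded $C^1$ submanifolds, called *strata*, and each $S_m$ is a union of strata. For each stratum $F\subset S_m$ there are an *order* $k_{m,F}\ge0$ and nonzero locally finite measures $\nu_{m,x}$ on $T_x^\perp$, vaguely continuous in $x\in F$, such that
$$\Pi_m^{x,r}:=r^{-d_F-k_{m,F}}\,\Pi_m(x+r\,\cdot)\longrightarrow \mathrm{Leb}_{T_x}\otimes\nu_{m,x}\quad\text{vaguely as }r\downarrow0 .$$
Furthermore, with $C$ locally bounded in $x\in F$,
$$\Pi_m(B(x,r))\le Cr^{d_F+k_{m,F}},\qquad r>0. \tag{1}$$

**A4.** Call $F$ a *contact stratum* if it lies in at least two supports. On each contact stratum, at most one order is zero and (1) holds with a single constant. Also, for every $\varepsilon>0$, some compact $F'\subset F$ satisfies $\mathcal N(F\setminus F',r)\le\varepsilon r^{-d_F}$ for all small $r$. Finally, intersecting supports meet without tangency:
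$$d(y,S_m\cap S_l)\le C\{d(y,S_m)+d(y,S_l)\},\qquad y\in\mathbb R^D. \tag{2}$$

For example, A3 and A4 hold for mutually singular priors with positive continuous densities on polytopes of any dimensions (Section 5.1).

The measure $\nu_{m,x}$ is homogeneous of degree $k_{m,F}$. If the order is zero, it is a point mass at the origin, and its weight is the density of $\Pi_m$ on $F$. If the order is positive, (1) gives $\Pi_m(F)=0$. We set $k_{m,F}=\infty$ when $F\not\subset S_m$.

For compact $F'\subset F$, a covering argument and (1) give $\Pi_m\{d(\theta,F')\le u\}\le Cu^{k_{m,F}}$. Thus, for large $q$,
$$\int\bigl(1+d(\theta,F')/r\bigr)^{-q}\,\Pi_m(d\theta)\le Cr^{k_{m,F}}. \tag{3}$$
When the order is infinite, the integral is $O(r^q)$.

### 2.2. Sequential Joint Detection and Estimation as an Optimization Problem

A policy consists of a stopping time $\tau$, a decision $\delta$ and estimates $\hat\psi_m$. Randomization is allowed. As in [1, 2], its errors are
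$$\alpha^m=P(\delta\ne m\mid \mathrm H_m),\qquad \beta^m=E\bigl[\mathbf 1_{\{\delta=m\}}\|\hat\psi_m-\psi_m(\theta)\|^2\mid \mathrm H_m\bigr].$$
The quantity of interest is
$$N^\star(\bar\alpha,\bar\beta)=\inf\{E[\tau]:\ \alpha^m\le\bar\alpha_m,\ \beta^m\le\bar\beta_m\ \text{for all }m\}. \tag{4}$$
The unconstrained problem with cost coefficients $\lambda,\mu$ has value
$$V(\lambda,\mu)=\inf\Bigl\{E[\tau]+\sum_mp_m(\lambda_m\alpha^m+\mu_m\beta^m)\Bigr\}.$$

### 2.3. Reduction to Local Stopping Problems

Let $j_F\le k_F$ be the two smallest orders at $F$, counted with multiplicity. The *contact exponent* is
$$\gamma=\max_{F\text{ contact}}\frac{2-j_F}{k_F}. \tag{5}$$
Assume $\gamma>0$. A stratum is *critical* if it attains this maximum. It is *active* if it is critical or $j_F=0$. For active $F$, put
$$\mathcal L_F=\{m:k_{m,F}=j_F\},\qquad \mathcal E_F=\{l:k_{l,F}=(2-j_F)/\gamma\}.$$
The members of $\mathcal L_F$ are called *leaders*. Near $F$, the leaders account for the sampling cost, and the members of $\mathcal E_F$ account for the detection errors.

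For $x\in F$, let the columns of $Z$ be a basis of $T_x$, and define
$$J_x=Z(Z^\top I(x)Z)^{-1}Z^\top,\qquad G_m(x)=\operatorname{Tr}\bigl(\dot\psi_m(x)J_x\dot\psi_m(x)^\top\bigr),\qquad \Gamma_m=\int\sqrt{G_m}\,d\pi_m ,$$
with $J_x=0$ if $d_F=0$. The matrix $\mathsf P_x=J_xI(x)$ is the $I(x)$-orthogonal projection onto $T_x$.

Let $W$ be Brownian motion with drift $h$ and covariance $I(x)^{-1}$. Then $\mathsf P_xW$ has covariance $J_x$ and is independent of $Y=W^\perp$. We write $\mathbb P_h,\mathbb E_h$ for this Brownian model.

A *local policy* observes $Y$, stops at a possibly randomized time $\tau\in[0,\infty]$, and accepts a leader $\delta\in\mathcal L_F$. Let $v_x$ be the infimum, over local policies, of
$$\begin{aligned}&\sum_{m\in\mathcal L_F}\int \mathbb E_h[\tau]\,\nu_{m,x}(dh)+\sum_{l\in\mathcal E_F}\lambda_l\int \mathbb P_h(\tau<\infty,\delta\ne l)\,\nu_{l,x}(dh)\\&\qquad+\sum_{m\in\mathcal L_F}\mu_mG_m(x)\,\nu_{m,x}(\{0\})\,\mathbb E_0[1/\tau].\end{aligned}\tag{6}$$
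The last term is present only when $j_F=0$. Define
$$v(\lambda,\mu)=\sum_{F\text{ active}}\int_Fv_x\,dx .$$
Integrability is established in the proof of Theorem 1. We have
$$v(0,\mu)=2\sum_mp_m\Gamma_m\sqrt{\mu_m},\qquad v(\lambda,\mu+\mu')\le v(\lambda,\mu)+v(0,\mu'). \tag{7}$$
The identity follows by minimizing $t+\mu_mG_m/t$. The inequality follows by postponing the stop by $\sqrt{\mu'_mG_m(x)}$ on strata with $j_F=0$.

## 3. Asymptotically Optimal Procedures

Let $N\to\infty$ be a real scale parameter, and put
$$\Lambda=N^{1+1/\gamma},\qquad V_N(\lambda,\mu)=N^{-1}V(\Lambda\lambda,N^2\mu).$$

**Theorem 1.** *Assume A1–A4 and $\gamma>0$. Let $\mu\in[0,\infty)^M$.*

*(a) For every $\lambda\in(0,\infty)^M$,*
$$V_N(\lambda,\mu)\longrightarrow v(\lambda,\mu)\in(0,\infty).$$
*The limit is unchanged if policies may use the data only through $(\tilde\theta_n)$.*

*(b) If $\ell_N\to\infty$, then $\liminf N^{-1}V(\ell_NN\mathbf 1,N^2\mu)\ge v(0,\mu)$.*

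Each active stratum has its own length and time scales,
$$r_F=N^{-1/(2-j_F)},\qquad s_F=r_F^{-2}.$$
We drop the subscript when $F$ is fixed. A prior of order $k$ puts mass of order $r^k$ within distance $r$ of $F$. After division by $N$, its sampling, detection and estimation costs there carry the weights
$$\frac{r^ks}{N}=r^{k-j_F},\qquad \frac{r^k\Lambda}{N}=r^{k-(2-j_F)/\gamma},\qquad \frac{r^kN^2r^2}{N}=r^{k+j_F}. \tag{8}$$
The terms of weight one are those in (6).

### 3.1. The Procedure

The procedure combines a coarse default rule with finitely many windows, in which it imitates local policies.

*Checkpoints.* Fix an integer $T\ge2$ and let $t_i=i/T$ for $1\le i\le T^2$. The window of an active stratum $F$ consists of the times $\lceil t_is_F\rceil$. For large $N$, two windows either have the same times or occupy disjoint time intervals. Choose checkpoints $n_1<n_2<\cdots$ with $n_1=\lceil N/T\rceil$ and consecutive ratios in $[2,4]$, including the first and last time of every window.

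*Default rule.* At checkpoint $n$, partition $\mathbb R^D$ into cubes $Q$ of side $n^{-1/2}$, and put
$$w_m(n,Q)=P(\mathrm H_m,\ \tilde\theta_n\in Q).$$
Let $w_{(1)}\ge w_{(2)}$ be the two largest of these numbers for the observed cube. If $\Lambda w_{(2)}\le nw_{(1)}$, stop, accept a maximizing $m$, and report $\psi_m(\tilde\theta_n)$. Otherwise continue to the next checkpoint.

This is a coarse version of the threshold rule in [1]. The expected sampling and detection cost that it incurs at $(n,Q)$ is at most a constant times
$$c(n,Q)=\min\{\Lambda w_{(2)},\,nw_{(1)}\}.$$

*Windows.* For each active $F$, choose a compact $F'\subset F$ and a continuous $\chi_F:\mathbb R^D\to[0,1]$ that equals one near $F'$. Take the supports of the $\chi_F$ compact, pairwise disjoint, and disjoint from the respective sets $\bar F\setminus F$. Let $\omega:\mathbb R^D\to[0,1]$ be continuous, equal to one on $B(0,A)$ and zero outside $B(0,2A)$.

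At the $i$th time $n$ of the window, compute
$$\xi_i=(\tilde\theta_n-\mathrm{pr}\,\tilde\theta_n)/r_F,$$
where $\mathrm{pr}$ selects a nearest point of $\bar F$. A *grid rule* $\sigma$ either continues or accepts a leader at step $i$, with probabilities that are continuous functions of $\xi_1,\dots,\xi_i$.

Choose finitely many grid rules $\sigma_a$ and continuous functions $\chi_{F,a}\ge0$ with sum $\chi_F$. At the first time $n$ of the window, the procedure enters the window with rule $\sigma_a$ with probability $\chi_{F,a}(\tilde\theta_n)\omega(\xi_1)$. Entry suspends the default rule. If $\sigma_a$ never stops, the default rule resumes at the last time of the window.

If $\sigma_a$ accepts $m$ at time $n$, the procedure reports $\psi_m(\check\theta_n)$. Here $\check\theta_n$ is a point of $\bar F$ nearest to $\tilde\theta_n$ in the norm defined by $I(\mathrm{pr}\,\tilde\theta_n)$.

### 3.2. Auxiliary Results

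The first lemma shows that the default rule is cheap except in the regions served by the windows.

**Lemma 1.** *For every $\varepsilon>0$ and every sufficiently large $T$, there are compact sets $F'\subset F$ and a number $A_0$ with the following property. Call $(n,Q)$ a core pair if, for some critical $F$,*
$$\lceil s_F/T\rceil\le n<\lceil Ts_F\rceil\quad\text{and}\quad Q\subset\{y:d(y,F')\le A_0r_F\}.$$
*For large $N$, the sum of $c(n,Q)$ over all other pairs is at most $\varepsilon N$.*

The second lemma turns arbitrary policies into Brownian ones.

**Lemma 2.** *Fix $x\in\Omega$, let $r\to0$ along a sequence, and put $s=r^{-2}$ and $W_t^r=t(\tilde\theta_{\lceil ts\rceil}-x)/r$. Let $(\tau_r,U_r)$ be randomized stopping rules with terminal actions in a compact metric space $\mathcal U$. There are a subsequence and a randomized stopping rule $(\tau,U)$ for $W$ such that the following holds under $P_{x+rh_r}$ whenever $h_r\to h$. The process $W^r$ converges in law to $W$ at finitely many rational times, and*
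$$E\,f(\tau_r/s,U_r)\to \mathbb E_hf(\tau,U)$$
*for every continuous $f$ with compact support in $[0,\infty)\times\mathcal U$.*

The third lemma assembles local statements along a stratum $F\subset S_m$. For a continuous, compactly supported $\phi\ge0$ on $F\times\mathbb R^D$, put
$$K_r(\theta)=r^{-d_F}\int_F\phi\bigl(x,(\theta-x)/r\bigr)\,dx .$$
For $R\ge0$, Fubini's theorem gives
$$\int K_rR\,d\Pi_m=r^{k_{m,F}}\int_F\int\phi(x,h)R(x+rh)\,\Pi_m^{x,r}(dh)\,dx. \tag{9}$$

**Lemma 3.** *(a) If $\int_{T_x}\phi(x,h-u)\,du\le1$ for all $x,h$, then $\sup K_r\le1+o(1)$.*

*(b) Let $F''\subset F$ be compact, and suppose that $0\le R_r(\theta)\le C_q(1+d(\theta,F'')/r)^{-q}$ for every $q$. Suppose also that $R_r(x+rh_r)\to R(x,h^\perp)$ whenever $x\in F$ and $h_r\to h$. Then*
$$\limsup_{r\to0} r^{-k_{m,F}}\int R_r\,d\Pi_m\le\int_F\int R(x,h)\,\nu_{m,x}(dh)\,dx .$$

We also use Fatou's lemma for varying measures [18]. If finite measures $\rho_r$ converge weakly to $\rho$, and $f_r\ge0$ satisfies $\liminf f_r(h_r)\ge f(h)$ whenever $h_r\to h$, then $\liminf\int f_r\,d\rho_r\ge\int f\,d\rho$.

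### 3.3. Proof of Theorem 1

**Step 1: Lower bound.** Take any sequence of policies. Let $R_m(\theta)$ be the expected total cost under $\mathrm H_m$ with parameter $\theta$.

Fix $\eta>0$ and, for each active $F$, a continuous compactly supported $\zeta_F:F\to[0,1]$. Let $\varphi_x$ be the centered normal density on $T_x$ with covariance $J_x/\eta$, with $\varphi_x=1$ if $d_F=0$. Put
$$\phi_L(x,h)=\zeta_F(x)\,\varphi_x(\mathsf P_xh)\min\{1,(L-\|h\|)^+\}.$$
For fixed $L$, the corresponding kernels $K_{r_F}$ are at most $1+o(1)$ by Lemma 3(a), and their supports are eventually disjoint. Both facts persist if $L=L_N\to\infty$ slowly enough. By (9), the total cost divided by $N$ is at least $(1-o(1))\sum_F\int_FB_N(x)\,dx$, where
$$B_N(x)=\sum_{m:F\subset S_m}\frac{r^{k_{m,F}}}{N}\int\phi_{L_N}(x,h)R_m(x+rh)\,\Pi_m^{x,r}(dh).$$

Fix $x$ with $\zeta_F(x)>0$ and $\liminf B_N(x)<\infty$. Pass to a subsequence attaining this lower limit. Apply Lemma 2 to the terminal action $(\delta,(\hat\psi_\delta-\psi_\delta(x))/r)$, compactifying the second coordinate by one point.

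By truncation, the lower limits of the normalized sampling, detection and estimation costs at $x+rh_r$ are at least those of the limiting policy at $h$. For the sampling cost, use $\tau\wedge t=t-(t-\tau)^+$. Now apply Fatou's lemma for varying measures with $L$ fixed, and let $L\to\infty$. The limiting costs, with the weights (8), are integrated against $\zeta_F(x)$ times the measure under which
$$(\mathsf P_xh,h^\perp)\sim\varphi_x(u)\,du\otimes\nu_{m,x}.$$

Under these measures, the law of $\mathsf P_xW$ depends on neither $m$ nor $h^\perp$, and $\mathsf P_xW$ is independent of $Y$. It therefore serves only as randomization, and $(\tau,\delta)$ is a randomized rule based on $Y$.

If $j_F<k_F$, the unique leader's detection weight tends to infinity. Finiteness of the lower limit then forces the limiting policy to accept that leader whenever it stops. This holds under every drift, since the Brownian laws are equivalent on bounded time intervals. If $j_F=k_F$, then $\mathcal L_F=\mathcal E_F$, and replacing any other decision by a leader cannot increase the cost. In both cases we obtain a local policy.

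Suppose that $j_F=0$, with leader $m$. Under this leader, $h\in T_x$, and its posterior covariance at the stopping time is $J_x/(\eta+\tau)$. The limiting squared error is thus at least $G_m(x)\mathbb E_0[1/(\eta+\tau)]$. Postponing the stop by $\eta$ turns this into the last term of (6), at an extra sampling cost $\eta\nu_{m,x}(\{0\})$. Hence, in all cases,
$$\liminf B_N(x)\ge\zeta_F(x)\Bigl(v_x-\eta\sum_{m\in\mathcal L_F}\nu_{m,x}(\{0\})\Bigr).$$
Apply Fatou's lemma in $x$, let $\eta\downarrow0$, and let $\zeta_F\uparrow1$. This gives $\liminf V_N\ge v$.

For part (b), use only the strata with $j_F=0$. The leader's detection weight is then $\ell_N\to\infty$, and all other detection terms can be discarded. The same argument gives the bound $v(0,\mu)$.

**Step 2: Cost of the default rule.** Fix $\varepsilon>0$. We choose $T$, then the sets $F'$ and the number $A_0$, and then $A$. The first $n_1$ samples cost $N/T+O(1)$. By Lemma 1, sampling and detection at non-core pairs cost at most $C\varepsilon N$, where $C$ does not depend on these choices. Enlarging the sets $F'$ preserves this bound.

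Consider a core checkpoint $n$ for $F$, and let $n'$ be the first time of its window. The default rule acts at a core pair only if the window was not entered. For large $N$, this implies
$$d(\tilde\theta_n,F')\le A_0r,\qquad\|\tilde\theta_{n'}-\tilde\theta_n\|\ge(A-A_0)r. \tag{10}$$
By A1, the Cauchy–Schwarz inequality and (3), the joint probability of $\mathrm H_m$ and (10) is at most $C'r^{k_{m,F}}/(A-A_0)$. Here $C'$ does not depend on $A$ or $N$. Hypotheses of infinite order contribute less than any power of $r$. The default rule has three possible actions.

- It continues, which costs at most $3Ts$. By (8), the expected contribution is $O(N/(A-A_0))$.
- It accepts a leader. Every other hypothesis has order at least $k_F\ge(2-j_F)/\gamma$, so the contribution is again $O(N/(A-A_0))$.
- It accepts a non-leader $m$. The cost at each such cube is at most $Cnw_m$. By A1 and (3), these terms sum to $O(sr^{k_{m,F}})=o(N)$.

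The number of core checkpoints is bounded in $N$. Their total contribution is therefore at most $\varepsilon N+o(N)$ once $A$ is large.

Next consider the estimates reported by the default rule. Checkpoints $n\ge TN$ contribute at most $CN^2\sum_n n^{-1}\le CN/T$. At earlier checkpoints, the default rule acts only if no window was entered at $n_1$. For large $N$, the probability of this event is at most
$$\sum_m\Pi_m\Bigl(\Omega\setminus\bigcup_{j_F=0}F'\Bigr)+C_T/A .$$
By Cauchy–Schwarz and A1, the associated estimation cost is at most $C_TN$ times the square root of this probability. The priors are carried by the strata with $j_F=0$, so sufficiently large $F'$ and $A$ make this cost at most $\varepsilon N$.

With $T\ge1/\varepsilon$, all costs incurred outside windows total at most $C\varepsilon N+o(N)$, whichever grid rules are used.

**Step 3: Cost of the windows.** Apply a grid rule $\sigma$ to $\xi_i=Y_{t_i}/t_i$. Let $\tilde C_x(\sigma)$ be its cost (6) with three changes. All expectations carry the factor $\omega(\xi_1)$, time is counted from $t_1$ to $\tau\wedge T$, and no terminal cost is charged if the rule does not stop. The factor $\omega$ gives Gaussian decay in $h$. Hence $\tilde C_x(\sigma)$ is finite and, by A3, continuous in $x$.

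We claim that
$$\inf_\sigma\tilde C_x(\sigma)\le v_x. \tag{11}$$
Given a local policy, postpone its stop to the first $t_i>\tau$, if there is one. Since $t_i-t_1\le\tau<t_i$, none of the three costs increases. Given the grid values, the intervening Brownian bridges have a law free of $h$. The postponed policy can thus be implemented by randomizing on the grid values. Its cost is a bounded multilinear expression in finitely many action probabilities, integrated against a finite measure. Approximating these probabilities in $L^1$ by continuous functions proves (11).

The infimum in (11) is an infimum of continuous functions of $x$, so a countable family of rules gives the same infimum. On the compact set $F\cap\operatorname{supp}\chi_F$, finitely many rules approximate it in $L^1$. A partition of unity then gives rules $\sigma_a$ and functions $\chi_{F,a}$ with
$$\sum_a\int_F\chi_{F,a}(x)\tilde C_x(\sigma_a)\,dx\le\int_Fv_x\,dx+\varepsilon. \tag{12}$$

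Use these in the window. For large $N$, entry forces the estimator to lie within $2Ar$ of a fixed compact set $F''\subset F$. Given $\theta$, consider the expected time spent in the window divided by $s$, the probability of a wrong decision there, and the expected squared error there divided by $r^2$. We have $\|\check\theta_n-\tilde\theta_n\|\le Cd(\tilde\theta_n,\bar F)$. By A1, all three quantities are therefore bounded by $C_q(1+d(\theta,F'')/r)^{-q}$.

Now take $\theta=x+rh_r$ with $x\in F$ and $h_r\to h$. Lemma 2 and the $C^1$ property of $F$ give, jointly over the grid,
$$\xi_i\Rightarrow Y_{t_i}/t_i,\qquad (\check\theta_{\lceil t_is\rceil}-x)/r\Rightarrow\mathsf P_xW_{t_i}/t_i .$$
The action probabilities are continuous, and A1 supplies uniform integrability. The three quantities thus converge to their Brownian counterparts, which depend on $h$ only through $h^\perp$. If $h^\perp=0$, independence of $\mathsf P_xW$ and $Y$ shows that accepting $m$ at $t_i$ has conditional squared error $G_m(x)/t_i$.

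Apply Lemma 3(b) with the weights (8). Only leaders are accepted, so no error with a diverging weight occurs. Terms with vanishing weights are negligible by (3). The upper limit of the window's cost divided by $N$ is therefore at most the left side of (12). Combining this with Step 2 and letting $\varepsilon\downarrow0$ gives $\limsup V_N\le v$.

The constructed policies have cost $O(N)$, so Step 1 shows that $v<\infty$. Step 1 uses measurable majorants of $v_x$, and (11) supplies measurable minorants. Since the two bounds meet, $v_x$ is integrable.

**Step 4: Positivity.** Let $F$ be critical and suppose that $v_x=0$ for some $x\in F$. Each $\nu_{m,x}$ charges the unit ball, by homogeneity. For $\|h\|\le1$, the likelihood ratios at time one and their reciprocals are bounded in $L^2$. Along local policies whose costs tend to zero, we would therefore have
$$\mathbb P_0(\tau<1)\to1,\qquad \mathbb P_0(\tau<1,\delta\ne l)\to0\quad\text{for all }l\in\mathcal E_F .$$
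This is impossible, because every leader differs from some member of $\mathcal E_F$. Thus $v>0$. ∎

## 4. Optimal Choice of the Cost Coefficients

We return to (4). Estimation constraints may be imposed under any of the hypotheses with $\Gamma_m>0$. For the others, such as a simple null hypothesis, we set $\bar\beta_m=\infty$ and $\mu_m=0$ and omit that coordinate. As in [1, 2], the coefficients are chosen by a concave maximization, here applied to the limiting cost:
$$\kappa(\bar\alpha,\bar\beta)=\sup_{\lambda,\mu>0}\Bigl\{v(\lambda,\mu)-\sum_mp_m(\lambda_m\bar\alpha_m+\mu_m\bar\beta_m)\Bigr\}. \tag{13}$$
Replacing $N$ by $cN$ in Theorem 1 yields
$$v(c^{1+1/\gamma}\lambda,c^2\mu)=c\,v(\lambda,\mu),\qquad \kappa(c^{-1/\gamma}\bar\alpha,c^{-1}\bar\beta)=c\,\kappa(\bar\alpha,\bar\beta). \tag{14}$$

**Theorem 2.** *Assume A1–A4 and $\gamma>0$. Let $\bar\alpha_1,\dots,\bar\alpha_M\to0$ with bounded ratios, and let the positive levels $\bar\beta_m$ vary arbitrarily. Then*
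$$\frac{N^\star(\bar\alpha,\bar\beta)}{\kappa(\bar\alpha,\bar\beta)}\to1,\qquad \kappa(\bar\alpha,\bar\beta)\asymp\bar\alpha_1^{-\gamma}+\max_m\bar\beta_m^{-1}.$$
*This run-length is attained to first order by policies that satisfy every constraint and use the data only through $(\tilde\theta_n)$.*

*Proof.* Put $N=\max\{\bar\alpha_1^{-\gamma},\max_m\bar\beta_m^{-1}\}$ and $u=(\lambda,\mu)$. Let $e$ have coordinates $p_m\bar\alpha_mN^{1/\gamma}$ and $p_m\bar\beta_mN$. They are bounded below by some $e_0>0$.

Randomization makes the set of attainable performance vectors convex. By Theorem 1, all errors can be made arbitrarily small at finite expected run-length. Slater's condition therefore holds. Lagrange duality and (14) give
$$\frac{N^\star}{N}=\sup_{u\ge0}\{V_N(u)-\langle u,e\rangle\},\qquad \frac{\kappa}{N}=\sup_{u\ge0}\{\bar v(u)-\langle u,e\rangle\}. \tag{15}$$
Here $\bar v$ is the continuous extension of $v$ from the open orthant. Every finite nonnegative concave function on that orthant has such an extension [19, Theorem 10.3]. By (7), (14) and monotonicity, $\bar v=v$ whenever $\lambda$ is strictly positive or $\lambda=0$.

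Equations (7) and (14) also give $v(c\mathbf 1)=o(c)$ as $c\to\infty$. Choose $c$ with $v(c\mathbf 1)<ce_0$. For large $N$ and $\|u\|_\infty\ge c$, concavity and monotonicity imply
$$V_N(u)\le\frac{\|u\|_\infty}{c}V_N(c\mathbf 1)<\langle u,e\rangle .$$
The same holds for $\bar v$. Both suprema can thus be restricted to a fixed box, and $\kappa/N$ is bounded above.

It is also bounded away from zero. If $N=\bar\alpha_1^{-\gamma}$, take $\mu=0$ and $\lambda$ a small multiple of $\mathbf 1$, and use (14). If $N=1/\bar\beta_m$, (7) gives $\kappa/N\ge p_m\Gamma_m^2$. It remains to show that the two suprema in (15) differ by $o(1)$. We may pass to subsequences.

Let $u_N\to u$ be nearly maximizing for the first supremum. For every $\eta>0$, eventually $V_N(u_N)\le V_N(u+\eta\mathbf 1)$. Theorem 1 and continuity give $V_N(u_N)\le\bar v(u_N)+o(1)$. Hence $N^\star\le\kappa+o(N)$. This argument applies equally within the class of policies based on $(\tilde\theta_n)$.

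Conversely, let $u_N\to u=(\lambda,\mu)$ maximize the second supremum, and suppose that each coordinate of $e$ converges in $(0,\infty]$. Since $\langle u_N,e\rangle$ is bounded, $u$ vanishes in the diverging coordinates. Therefore
$$\kappa/N\le\bar v(u)-\langle u,e\rangle+o(1).$$
The detection coordinates of $e$ either all stay bounded or all diverge. In the first case, insert $(\lambda+\eta\mathbf 1,\mu)$ into the first supremum, apply Theorem 1(a), and let $\eta\downarrow0$. In the second case, $\lambda=0$. Use the unnormalized coefficients $N\bar\alpha_1^{-1/2}\mathbf 1$ and $N^2\mu$. The detection penalty in the dual objective is then $o(N)$, and Theorem 1(b) applies. Both cases give $N^\star\ge\kappa-o(N)$. ∎

**Corollary 1.** *In the setting of Theorem 2, suppose that no critical stratum with $j_F=0$ has a leader subject to an estimation constraint. Then*
$$N^\star(\bar\alpha,\bar\beta)\sim N^\star(\bar\alpha,\infty)+\sum_m\frac{p_m\Gamma_m^2}{\bar\beta_m}.$$

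*Proof.* No local problem contains both a detection term and an estimation term. Hence $v(\lambda,\mu)=v(\lambda,0)+v(0,\mu)$, and the supremum (13) splits. Evaluate its second part by (7). ∎

The costs add because different parameter values incur them. In the excluded case, the same samples serve both tasks, and the estimation term enters the stopping problem (6) itself.

*Remark.* If there is no contact, or the maximum in (5) is nonpositive, the proofs apply with any positive number in place of $\gamma$ and with no critical strata. They give $N^\star=(1+o(1))\sum_mp_m\Gamma_m^2/\bar\beta_m+o(\bar\alpha_1^{-\varepsilon})$ for every $\varepsilon>0$. Thus detection has polynomial cost exactly when some contact stratum has $j_F<2$.

## 5. Examples

### 5.1. Model Selection with Polyhedral Hypotheses

Let $S_m$ be a finite union of $K_m$-dimensional polytopes, and let $\pi_m$ have a positive continuous density $f_m$ on it. Suppose that the priors are mutually singular. Take as strata the relatively open cells of a common polyhedral subdivision.

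Then A3 holds with $k_{m,F}=K_m-d_F$. The measure $\nu_{m,x}$ is $p_mf_m(x)$ times surface measure on the normal section of the tangent cone. The covering condition in A4 is immediate for polytopes, and (2) follows from Hoffman's bound [20]. Writing $d_{ml}=\dim(S_m\cap S_l)$, we obtain
$$\gamma=\max\Bigl\{\frac{2+d_{ml}-K_m}{K_l-d_{ml}}:\ m\ne l,\ K_m\le K_l,\ S_m\cap S_l\ne\emptyset\Bigr\}$$
whenever this maximum is positive. The table lists some cases. Its last two rows use power-law densities, which A3 also allows.

| Configuration | $(j_F,k_F)$ | $\gamma$ |
|---|---|---|
| Selection among all subsets of real regressors | $(0,1)$ | $2$ |
| Nested models of codimension $k$ | $(0,k)$ | $2/k$ |
| Adjacent regions, or crossing segments | $(1,1)$ | $1$ |
| Segment piercing a $k$-dimensional polytope | $(1,k)$ | $1/k$ |
| Point null against a density $\propto\theta^2$ on $[-1,1]$, cf. [21] | $(0,3)$ | $2/3$ |
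| Shift-in-mean example of [1], with gaps closed and tails truncated | $(1,1.7)$ | $10/17$ |

### 5.2. Nested Hypotheses

In Section 5.1, let $M=2$ and let $S_1$ be a polytope of codimension $k\geq1$ in the interior of $S_2$. Require estimation only under $\mathrm H_2$. Let $\Sigma(x)$ be the compression of $I(x)^{-1}$ to the normal space of $S_1$. For standard Brownian motion in $\mathbb R^k$ with drift $h$, define
$$c_k=\inf\Bigl\{\mathbb E_0[\tau]:\int_{\mathbb R^k}\mathbb P_h(\tau<\infty)\,dh\le1\Bigr\}.$$

By scaling, a miss integral $a$ requires expected time $c_ka^{-2/k}$. Thus the detection part of (13) is dual to minimizing $p_1c_k\int f_1a^{-2/k}dx$ subject to $\int f_2\sqrt{\det\Sigma}\,a\,dx\le\bar\alpha_2$. Hölder's inequality and Corollary 1 give
$$N^\star\sim\frac{p_1c_k}{\bar\alpha_2^{2/k}}\left(\int_{S_1}\bigl(f_1^kf_2^2\det\Sigma\bigr)^{1/(k+2)}dx\right)^{1+2/k}+\frac{p_2\Gamma_2^2}{\bar\beta_2}. \tag{16}$$
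If all levels are of the same order, detection dominates for $k=1$ and estimation dominates for $k\ge3$. For $k=2$, as for an unknown complex amplitude, both terms matter.

### 5.3. Touching Hypotheses

Let a hyperplane with unit normal $b$ divide a $D$-dimensional polytope into two hypotheses of equal probability. Let $F$ be the interface and $f$ the overall prior density, assumed positive and continuous. For scalar standard Brownian motion with drift $h$, define
$$c_\pm=\inf\Bigl\{\int_{\mathbb R}\mathbb E_h[\tau]\,dh:\int_{\mathbb R}\mathbb P_h(\text{wrong sign})\,dh\le1\Bigr\}.$$
An error integral $a$ requires integrated time $c_\pm/a$. For $\bar\alpha_1=\bar\alpha_2=\bar\alpha$, symmetry and Corollary 1 give
$$N^\star\sim\frac{c_\pm}{\bar\alpha}\left(\int_Ff(x)\sqrt{b^\top I(x)^{-1}b}\;dx\right)^2+\sum_{m=1}^2\frac{p_m\Gamma_m^2}{\bar\beta_m}. \tag{17}$$
The constants $c_k$ and $c_\pm$ do not depend on the model. They are positive and finite by Theorem 1.

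### 5.4. Thresholding the Posterior Cost

Let $g_n$ be the minimal posterior expected terminal cost. The rule of [1] is $\tau^\circ=\min\{n:g_n\le n+1\}$. The following model satisfies all assumptions of [1] and contradicts Theorem 2 there.

**Theorem 3.** *Let the observations be conditionally independent and normal, with mean $\theta$ and variance one. Let $\theta$ be uniform on $(-1,0)$ under $\mathrm H_1$ and on $(0,1)$ under $\mathrm H_2$, with $p_1=p_2$ and $\psi_m(\theta)=\theta$. If all four cost coefficients equal $\lambda$, then*
$$\liminf_{\lambda\to\infty}\frac{E[\tau^\circ+g_{\tau^\circ}]}{\inf_\tau E[\tau+g_\tau]}>1 .$$

*Proof.* Here $\gamma=1$, so the denominator is $O(\sqrt\lambda)$ by Theorem 1. We improve on $\tau^\circ$ by a constant times $\sqrt\lambda$.

Let $e_n$ be the smaller posterior probability and $z_n=n^{-1/2}\sum_{i\le n}X_i$. The posterior under either hypothesis is a truncated normal, so
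$$\lambda e_n\le g_n\le\lambda\bigl(e_n+\min\{1/4,1/n\}\bigr).$$
In particular, $1\le\tau^\circ\le\lambda$ for large $\lambda$. Restricting the likelihood integral under either hypothesis to $|\theta|\le n^{-1/2}$ gives $e_n\ge c\exp(-z_n^2)$.

For $0<\zeta\le1/2$, consider the event
$$\mathcal A=\{z_n^2\le\zeta^2(1+\log(\lambda/n))\ \text{for }1\le n\le\tau^\circ\}.$$
On $\mathcal A$ we have $e_n\ge c\sqrt{n/\lambda}$. Therefore $\tau^\circ\ge t_0\lambda$, where $t_0>0$ does not depend on $\zeta$. It follows that $|z_{\tau^\circ}|\le C\zeta$ and $e_{\tau^\circ}\ge1/2-C\zeta-o(1)$. The posterior probability of $|\theta|\ge\lambda^{-1/2}$ is also bounded below by an absolute constant.

On $\mathcal A$, take $\lceil\eta\lambda\rceil$ further samples, where $0<\eta<1$. Deciding by the sign of their sum has conditional error probability at most $1/2-c\sqrt\eta$. The estimation cost is $O(1)$. The conditional saving is therefore at least
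$$\lambda\bigl(c\sqrt\eta-\eta-C\zeta-o(1)\bigr).$$
Choosing $\eta$ and then $\zeta$ small makes this at least $c'\lambda$ with $c'>0$.

It remains to bound $P(\mathcal A)$. The event $|\theta|\le\lambda^{-1/2}$ has probability $\lambda^{-1/2}$. On this event, the rescaled partial sums are values of a Brownian motion $Y$ with drift in $[-1,1]$. The probability that $Y_t^2\le\zeta^2t(1+\log(1/t))$ for all $0<t\le1$ is bounded below, uniformly in that drift. Near zero this follows from the law of the iterated logarithm, and afterwards from the positive probability of staying in a strip. Hence $P(\mathcal A)\ge c''\lambda^{-1/2}$, and the expected saving is at least $c'c''\sqrt\lambda$. ∎

The proof in [1] deduces boundedness of $nE[g_n]/\lambda$ from almost sure convergence of $ng_n/\lambda$. That step fails here because parameters within $n^{-1/2}$ of the interface dominate the expectation.

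## 6. Conclusions

For regular models with compactly supported, stratified priors that meet without tangency, the optimal run-length has been determined to first order whenever the contact exponent is positive and the detection levels are comparable. The order of growth follows from the prior masses near the contacts. The constant depends on the observation model only through its Fisher information, and it is attained by procedures based on an efficient estimator.

The Brownian values are characterized as solutions of stopping problems and have not been evaluated in closed form. Tangential contacts, unbounded supports and detection levels of different orders are not covered.

## Appendix A. Proof of Lemma 1

Fix $m\ne l$ and consider the pairs $(n,Q)$ for which $w_m$ is largest and $w_l$ is second largest. Write $\rho=n^{-1/2}$, and let $y$ be the center of $Q$.

If $S_m\cap S_l=\emptyset$, then for large $N$ every cube is at distance bounded below from one of the two supports. By A1, $\sum_Qc(n,Q)\le C_q(\Lambda+n)n^{-q}$ for every $q$. The sum over checkpoints is $o(N)$.

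Otherwise, let $x(Q)$ be a point of $S_m\cap S_l$ nearest to $y$, and let $F$ be its stratum. Put
$$z=1+\|y-x(Q)\|/\rho,\qquad z_i=1+d(y,S_i)/\rho,\quad i\in\{m,l\}.$$
Markov's inequality, A1 and the uniform bound (1) give, for all large $q$,
$$w_i\le C_q\int(1+\|y-\theta\|/\rho)^{-2q}\,\Pi_i(d\theta)\le C_qz_i^{-q}(z\rho)^{d_F+k_{i,F}} .$$
By (2), $z\le Cz_mz_l$. Thus, for each $t\in(0,1)$, taking $q$ large yields
$$w_l^tw_m^{1-t}\le C_t\,\rho^{d_F+tk_{l,F}+(1-t)k_{m,F}}z^{-D-2}. \tag{18}$$
Counting cubes around a cover of a set $H\subset F$ gives, for $b\ge1$,
$$\sum_{Q:\,x(Q)\in H,\ z\ge b}z^{-D-2}\le C\mathcal N(H,\rho)/b. \tag{19}$$
By A4, $\mathcal N(F,\rho)\le C\rho^{-d_F}$. Write $j=j_F$ and $k=k_F$.

*Case 1: $k_{l,F}<k$.* Then $j<k\le k_{m,F}$. Since $w_l\le w_m$,
$$c(n,Q)\le(\Lambda w_l)^t\bigl((\Lambda\wedge n)w_m\bigr)^{1-t}.$$
By (18) and (19), the total contribution is at most
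$$C_t\Lambda^t\sum_n\bigl((\Lambda\wedge n)n^{-k/2}\bigr)^{1-t}\le C_t\Lambda^{t+(1-k/2)^+}\log\Lambda ,$$
where the sum runs over checkpoints. We have $(1-k/2)^+<\gamma/(1+\gamma)$, because $\gamma>0$ and $\gamma\ge(2-j)/k>(2-k)/k$. Since $N=\Lambda^{\gamma/(1+\gamma)}$, a small $t$ makes the contribution $o(N)$.

*Case 2: $k_{l,F}\ge k$.* Now (18) gives
$$c(n,Q)\le C_t(\Lambda\rho^k)^t(\rho^{j-2})^{1-t}\rho^{d_F}z^{-D-2}.$$
Suppose that $F$ is critical, and put $a=\rho/r_F$. Then $\Lambda\rho^k=Na^k$ and $\rho^{j-2}=Na^{j-2}$. Choose $t$ near one when $a\le1$ and near zero when $a>1$. For some $c>0$,
$$c(n,Q)\le CN\min\{a^c,a^{-c}\}\,\rho^{d_F}z^{-D-2}. \tag{20}$$

Checkpoints grow geometrically, so those outside $[\lceil s_F/T\rceil,\lceil Ts_F\rceil)$ contribute at most $CNT^{-c/2}$. Within this range, (19) shows that cubes with $z\ge b$ contribute at most $CN/b$. By (19) and A4, cubes with $x(Q)\notin F'$ contribute an arbitrarily small multiple of $N$ if $F'$ is large enough. All remaining pairs are core pairs, with $A_0=(b+\sqrt D)\sqrt T$.

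If $F$ is not critical, choose $j'\le j$ such that $\gamma'=(2-j')/k$ lies in $(0,\gamma)$. The calculation leading to (20), with $j'$ in place of $j$, bounds the total contribution by $C\Lambda^{\gamma'/(1+\gamma')}=o(N)$. Summing over the finitely many choices of $m$, $l$ and $F$ completes the proof. ∎

## Appendix B. Proof of Lemma 2

Under $P_x$, the variables $(\tau_r/s,U_r,(W_t^r)_{t\in\mathbb Q_+})$ are tight, with the first coordinate taken in $[0,\infty]$. Pass to a subsequence converging in law to $(\tau,U,W)$.

For rational $t$, let $\mathcal G_t$ be generated by the $W_u$ with $u\le t$ and by the variables $f(\tau,U)$, where $f$ is continuous and vanishes for $\tau\ge t$. Let $H$ be a bounded continuous function of finitely many of these variables. Its counterpart $H_r$ depends only on the first $\lceil ts\rceil$ observations and the randomization.

By A2, for rational $t'\ge t$, the likelihood ratios at time $\lceil t's\rceil$ converge jointly with these variables to
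$$L_{t'}(h)=\exp\bigl(h^\top I(x)W_{t'}-\tfrac{t'}2h^\top I(x)h\bigr).$$
The limit has mean one. Hence the ratios are uniformly integrable and the singular parts vanish asymptotically. It follows that
$$E_{x+rh_r}H_r\to E[HL_{t'}(h)]. \tag{21}$$

The left side does not depend on $t'$, so $L_t(h)$ is a $(\mathcal G_t)$-martingale for every $h$. This identifies the conditional moment generating function of $W_{t'}-W_t$. The increment is centered normal with covariance $(t'-t)I(x)^{-1}$ and is independent of $\mathcal G_t$.

Thus $W$ extends to a Brownian motion. The conditional law of $(\tau,U)$ given $W$, restricted to $\{\tau<t\}$, depends only on the path up to time $t$. These conditional laws define a randomized stopping rule, with any remaining mass placed at $\tau=\infty$. By the Cameron–Martin formula, the right side of (21) is the expectation of $H$ under drift $h$. ∎

## Appendix C. Proof of Lemma 3

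Let $x_r\to x$ in $F$ and $h_r\to h$. Since $F$ is $C^1$, the surface measure of $(F-x_r)/r$ converges vaguely to Lebesgue measure on $T_x$. Hence
$$K_r(x_r+rh_r)\to\int_{T_x}\phi(x,h-u)\,du. \tag{22}$$
The support of $K_r$ lies within distance $O(r)$ of a compact subset of $F$. Compactness and (22) prove (a).

For (b), the decay assumption and (3) show that the region $d(\theta,F'')>Lr$ contributes at most $Cr^{k_{m,F}}/L$ to the integral. Choose
$$\phi(x,h)=\zeta(x)\,\varphi(h-h^\perp)\,\omega_L(h^\perp).$$
Here $\varphi$ is a radial, continuous, compactly supported probability density in dimension $d_F$. The continuous cutoffs $\zeta$ and $\omega_L$ have compact support, take values in $[0,1]$, and equal one on $F''$ and $B(0,L)$, respectively.

By (22), $K_r\to1$ uniformly on $\{d(\theta,F'')\le Lr\}$. Apply (9) to $R_r$. For each $x$, the inner integral converges by A3 and the assumed convergence of $R_r$. Its limit is at most $\int R(x,h)\,\nu_{m,x}(dh)$. By (1), the inner integrals are uniformly bounded on the support of $\zeta$. Dominated convergence, followed by $L\to\infty$, proves (b). ∎
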